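# On lazy convergence without compactness: sharp rates for symmetric search with few step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Tarłowski (2017) proved that a globally convergent Markov search is lazy, meaning that its probability of improvement tends to zero, if its candidate kernels come from a compact continuous family putting no mass on the minimizers. We replace compactness by a count of step sizes and obtain sharp rates. Suppose that the steps are symmetric and obey polynomial tail and small-ball bounds. Suppose also that at time $t$ the step size is selected, by any rule, among $N_t$ values fixed in advance, where $N_t$ is nondecreasing and $\omega_t=\ln t/N_t\to\infty$. Then, for every acceptance rule, the distance to a minimizer after $n$ steps is almost surely at least $\exp(-(\ln2+o(1))\,n\ln\omega_n/\omega_n)$. If the function has finitely many minimizers and grows at least polynomially near them, improvements of the best value by a fixed factor therefore have vanishing frequency. On functions with a nondegenerate minimum of known value, the constant $\ln2$ is attained along a subsequence, and $N_t$ of order $\ln t$ permits exponential convergence. If instead the step sizes have a fixed distribution, the average convergence rates are square summable, and on nondegenerate functions this condition describes exactly the attainable rates.

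**Keywords** Global optimization · Convergence rate · Markov search · Lazy convergence · Simulated annealing · Self-adaptation

**Mathematics Subject Classification** 60J05 · 90C26 · 90C56

## 1 Introduction

Let $A\subset\mathbb R^d$, and let $f\colon A\to[0,\infty)$ be measurable with $A^\star=\{f=0\}\neq\emptyset$. We study methods which at time $t$ draw a candidate $Q_t$ and then choose
$$X_{t+1}\in\{X_t,Q_t\}.\tag{1.1}$$
Monotone random search and simulated annealing have this form.

Tarłowski [8] calls a globally convergent method *lazy* if $P(f(X_{t+1})<f(X_t))\to0$. His main result [8, Theorem 5] establishes laziness when the candidate kernels belong to a compact, weakly continuous family which, started in $A^\star$, gives $A^\star$ no mass. Compactness serves to verify that the family $\mathcal C$ satisfies
$$\lim_{\delta\to0}\ \sup_{P\in\mathcal C}\ \sup_{x\in A_\delta}P(x,A_\delta)=0,\qquad A_\delta=\{f<\delta\}.\tag{$\star\star$}$$
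The theorem gives no rate, and it excludes step sizes that tend to zero. Section 5 of [8] raises the choice of such step sizes as an open problem and suggests self-adaptation as a remedy for laziness.

Later work [2,9] rules out exponential decay of the expected error for classes of non-adaptive methods. At the other extreme, evolution strategies with unrestricted step-size adaptation do converge exponentially on suitable functions [1,7].

The closest quantitative results concern the number of steps needed for accuracy $\varepsilon=e^{-L}$. For symmetric Markov search Tikhomirov proved a lower bound of order $L$ [13]. The best upper bounds known to us for non-adaptive methods of that class are $O(L^2)$ with a fixed step distribution and $O(L\ln L)$ with a time-dependent one, see [10–12,14]. Dietzfelbinger, Rowe, Wegener and Woelfel [3] showed that $L^2$ is the optimal order for an arbitrary fixed step distribution in a one-sided, one-dimensional model.

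This paper determines how much adaptation is needed. The method may choose its step size at time $t$ from a prescribed *menu* of $N_t$ values, where $N_t$ is nondecreasing. The menus may move arbitrarily with $t$. The choice from the menu, the shape of the step and the acceptance rule may depend on $f$ and on the whole history. Let $\Lambda_n$ be the logarithm of the factor by which the smallest distance to a minimizer has decreased after $n$ steps. For symmetric steps with polynomial tail and small-ball bounds we prove the following.

1. If $N_n=o(\ln n)$, then almost surely
$$\Lambda_n\le(\ln2+o(1))\,\frac{nN_n}{\ln n}\,\ln\frac{\ln n}{N_n}.$$
This is the main result, Theorem 3. If $A^\star$ is finite and $f$ satisfies a growth condition, improvements by a fixed factor have vanishing frequency (Conclusion 1).

2. On functions with a nondegenerate minimum, the constant $\ln2$ is attained along a subsequence for every such sequence $N_n$. If $N_n\ne o(\ln n)$, improvements by a fixed factor can have positive upper frequency (Theorem 5). For $N_t>1$ these constructions use the minimal value of $f$.

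3. If the step sizes have a fixed distribution, then $\sum_n(\Lambda_n/n)^2<\infty$ almost surely. On nondegenerate functions, every nondecreasing rate satisfying this condition is attainable (Theorems 1 and 2).

In the special case $N_t=1$, the optimal number of steps on nondegenerate functions is asymptotic to $L\ln L/(\ln2\cdot\ln\ln L)$. This lies strictly between the two bounds quoted above.

Laziness in the literal sense of [8] can fail once step sizes tend to zero (Example 1). We therefore count improvements by a fixed factor and average over time. With this weaker conclusion, Theorem 4 also admits arbitrary kernels satisfying $(\star\star)$, so its hypotheses include those of [8, Theorem 5].

Several ingredients have predecessors. The idea that one step distribution must divide a bounded budget among scales, and the weight $\psi$ below, come from [3]. Trapping a search by a run of ascent directions is used by Huang and Zhang [6]. Mixtures of step sizes over many scales appear in [3,10], and Lemma 3 is an exponential drift argument in the manner of [4]. The main new tool is the family of slowly moving barriers in Lemma 2.

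Section 2 fixes the assumptions. Section 3 treats homogeneous search, and Section 4 contains the main result. Section 5 constructs self-adaptive methods which show that it is sharp.

## 2 General assumptions and essential laziness

### 2.1 General assumptions

Let $(\mathcal F_t)$ be a filtration. The state $X_t\in A$ and the *step size* $R_t>0$ are $\mathcal F_t$-measurable. The candidate $Q_t\in\mathbb R^d$ is $\mathcal F_{t+1}$-measurable, and (1.1) holds. Candidates outside $A$ are rejected, and otherwise the acceptance rule is arbitrary. A method is *monotone* if it accepts exactly when $f(Q_t)<f(X_t)$. It is *globally convergent* if $f(X_t)\to0$ in probability.

Progress is measured by a measurable function $D\colon\mathbb R^d\to[0,\infty)$. The main example is $D(x)=|x-a|$ with $a\in A^\star$. The initial state $X_0=x_0$ is deterministic, with $D(x_0)>0$. Put
$$M_t=\min_{s\le t}D(X_s),\qquad \Lambda_t=\ln\frac{M_0}{M_t},\qquad g_t=\Lambda_{t+1}-\Lambda_t,\qquad \hat f_t=\min_{s\le t}f(X_s).$$

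For constants $p\in(0,1)$, $K\ge1$ and $\kappa\in(0,1]$ we consider the following conditions, required for all $t\geq 0$ and $s>0$:

**(H1)** $P(D(Q_t)\ge D(X_t)\mid\mathcal F_t)\ge p$,

**(H2)** $P(D(Q_t)\le R_t/s\mid\mathcal F_t)\le Ks^{-\kappa}$,

**(H3)** $P(D(Q_t)\le D(X_t)-sR_t\mid\mathcal F_t)\le Ks^{-\kappa}$.

By passing to regular conditional distributions, (H2) and (H3) can be used with $\mathcal F_t$-measurable $s$. Condition (H2) implies that $M_t>0$ almost surely. The letter $C$ denotes constants that may change from line to line. In Lemmas 1 and 2 and Theorems 1 and 3 they depend only on $p,K,\kappa$.

**Proposition 1** *Let $Q_t=X_t+R_tV_t$, where $V_t$ and $-V_t$ have the same conditional law given $\mathcal F_t$. Suppose that for all $s>0$ and $z\in\mathbb R^d$,*
$$P(|V_t|\ge s\mid\mathcal F_t)\le Ks^{-\kappa},\qquad P(|V_t-z|\le1/s\mid\mathcal F_t)\le Ks^{-\kappa}.$$
*Then (H1)–(H3) hold with $p=1/2$ and $D(x)=|x-a|$, for every $a\in\mathbb R^d$.*

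*Proof* By symmetry, $\langle X_t-a,V_t\rangle\ge0$ with conditional probability at least $1/2$, and then $|Q_t-a|\ge|X_t-a|$. Taking $z=(a-X_t)/R_t$ gives (H2). The triangle inequality gives (H3). □

Steps as in Proposition 1 will be called *regular symmetric*.

For the constructions we call $f\colon\mathbb R^d\to[0,\infty)$ *nondegenerate* with minimizer $a$ if:

- $f(a)=0$, and $\inf_{|x-a|\ge\varepsilon}f(x)>0$ for every $\varepsilon>0$;
- the sublevel sets of $f$ are bounded;
- $f$ is $C^2$ near $a$, with positive definite Hessian at $a$.

Other local minima are allowed. For such $f$ we always take $D(x)=|x-a|$ and write $\varphi=\sqrt f$. On $\{f\le f(x_0)\}$ the functions $\varphi$ and $D$ are comparable up to constant factors. Hence a monotone method satisfies
$$\Lambda_t=\ln(1/\varphi(X_t))+O(1),\tag{2.1}$$
with a deterministic error bound depending only on $f$ and $x_0$.

### 2.2 Essential laziness

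*Example 1* Let $f(x)=|x|$ on $\mathbb R$, and consider monotone search with steps $N(0,\sigma_t^2)$. For even $t$ take $\sigma_t=1$, which ensures global convergence. For odd $t$ choose $\sigma_t$ inductively, so small that $P(|X_t|\le t\sigma_t)\le1/t$. At odd times the probability of improvement tends to $1/2$. The method is not lazy, although these improvements are negligible.

**Definition 1** A method is *essentially lazy* if, for every $\theta\in(0,1)$,
$$\frac1n\sum_{t<n}P(\hat f_{t+1}<\theta\hat f_t)\longrightarrow0.$$

Every lazy method is essentially lazy, because $\hat f_{t+1}<\hat f_t$ implies $f(X_{t+1})<f(X_t)$.

The next lemma says that a step is useful only if its size is comparable to the current error. Put
$$\psi(x)=\min(x,1/x)^{\kappa/2}.$$

**Lemma 1** *Under (H2) and (H3), for all $s>0$,*
$$P(g_t>s\mid\mathcal F_t)\le C\,\psi(R_t/M_t)\,(1+s^{-1/2})\,e^{-\kappa s/4}.\tag{2.2}$$
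*Consequently,*
$$E[g_t(1+g_t)^3\mid\mathcal F_t]\le C\,\psi(R_t/M_t)\le C.\tag{2.3}$$

*Proof* Write $x=R_t/M_t$. If $g_t>s$, then $D(Q_t)<M_te^{-s}$. Since $D(X_t)\ge M_t$, we also have $D(X_t)-D(Q_t)\ge M_t\min(s,1)/2$. So the probability is at most each of
$$I_1=K(e^{-s}/x)^\kappa,\qquad I_2=K\big(2x/\min(s,1)\big)^\kappa.$$
For $x\ge1$ use $I_1$. For $x<1$ and $s\le1$ use $\min(1,I_2)\le I_2^{1/2}$. For $x<1$ and $s>1$ use $I_1^{1/4}I_2^{3/4}\le2Kx^{\kappa/2}e^{-\kappa s/4}$. This proves (2.2), and integration in $s$ gives (2.3). □

## 3 Homogeneous search

### 3.1 Illustrative examples

A density which is a nonincreasing function of a fixed norm is a mixture of uniform distributions on balls. Homogeneous symmetric Markov search [10,11] therefore has regular symmetric steps, with $V_t$ uniform on the unit ball and i.i.d. radii $R_t$. Arbitrary scale mixtures of Gaussian or Cauchy steps are further examples.

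We also allow the mixture to be adapted under a common majorant:

**(H4)** There are $\sigma$-fields $\mathcal G_t$ with $\mathcal G_t\subset\mathcal F_t\subset\mathcal G_{t+1}$, and a finite measure $\nu$ on $(0,\infty)$, such that $X_t$ is $\mathcal G_t$-measurable and $P(R_t\in\cdot\mid\mathcal G_t)\le\nu$.

We write $|\nu|\ge1$ for the total mass of $\nu$. For i.i.d. radii, each drawn just before its use, $\nu$ is their common law.

### 3.2 Theory

Symmetry is not needed in the following theorem.

**Theorem 1** *Under (H2)–(H4), for every $\theta\in(0,1)$,*
$$\sum_{t\ge0}P(M_{t+1}<\theta M_t)^2\le\frac{C|\nu|}{\ln^2\theta},\qquad E\sum_{n\ge1}\Big(\frac{\Lambda_n}{n}\Big)^2\le C|\nu|.$$
*In particular, $\Lambda_n=o(\sqrt n)$ almost surely, and $P(\Lambda_n\ge L)\le C|\nu|\,n/L^2$ for all $L>0$.*

*Proof* Let $h(r)=\int\psi(\rho/r)\,\nu(d\rho)$. Then $\int_0^\infty h(r)\,dr/r=4|\nu|/\kappa$. Also $h(r)\ge(r/M)h(M)$ for $r\le M$. Hence, on every trajectory,
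$$\sum_th(M_t)\Big(1-\frac{M_{t+1}}{M_t}\Big)\le\sum_t\int_{M_{t+1}}^{M_t}h(r)\,\frac{dr}r\le\frac{4|\nu|}\kappa.$$
With $q_t=E[1-e^{-g_t}\mid\mathcal G_t]$, this gives
$$E\sum_th(M_t)\,q_t\le4|\nu|/\kappa.\tag{3.1}$$

Put $\gamma_t=E[g_t(1+g_t)\mid\mathcal G_t]$. We use the Cauchy–Schwarz inequality with the bound $g\le(1+g)(1-e^{-g})$, and then (2.3) and (H4):
$$\gamma_t^2\le q_t\,E[g_t(1+g_t)^3\mid\mathcal G_t]\le Cq_t\,h(M_t).$$
Therefore
$$E\sum_t\gamma_t^2\le C|\nu|.\tag{3.2}$$
Since $\ln(1/\theta)\,P(M_{t+1}<\theta M_t)\le E\gamma_t$, the first assertion follows.

Next write $\Lambda_n=\sum_{t<n}E[g_t\mid\mathcal G_t]+Z_n$. Here $Z_n$ is a martingale with $EZ_n^2\le\sum_{t<n}E\gamma_t$. Hardy's inequality [5] states that
$$\sum_{n\ge1}\Big(\frac1n\sum_{t<n}\gamma_t\Big)^2\le4\sum_t\gamma_t^2.$$
Moreover,
$$\sum_{n\ge1}\frac{EZ_n^2}{n^2}\le\sum_t\frac{2E\gamma_t}{t+1}\le C\Big(\sum_tE\gamma_t^2\Big)^{1/2}.$$
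Together with (3.2) and $|\nu|\ge1$, these bounds prove the second assertion.

Finally, $\Lambda_n$ is nondecreasing, so $\Lambda_n^2/n\le\sum_{j\ge n}(\Lambda_j/j)^2$. This yields the last two assertions. □

For monotone methods, the first assertion needs no regularity of the steps at all.

**Observation 1** *Suppose that $c_1|x-a|^\alpha\le f(x)\le c_2|x-a|^\alpha$ on $A$, with $c_1,c_2,\alpha>0$, and let $D(x)=|x-a|$. Consider monotone search with $Q_t=X_t+Y_t$, where the $Y_t$ are i.i.d. with an arbitrary law. Then $\sum_tP(M_{t+1}<\theta M_t)^2\le C/(1-\theta)^2$, where $C$ depends only on $c_1,c_2,\alpha$.*

*Proof* Monotonicity gives $|X_t-a|\le CM_t$, so a decrease of $M_t$ requires $|Y_t|\le(C+1)M_t$. Also $M_t-M_{t+1}\le|Y_t|$. Take $\kappa=1$, and let $\nu$ be the law of $|Y_t|$ restricted to $(0,\infty)$. Then $q_t\le Ch(M_t)$ as long as $M_t>0$, and we put $q_t=0$ afterwards. Inequality (3.1) uses no assumption on the steps, so $E\sum_tq_t^2\le C$. It remains to note that $Eq_t\ge(1-\theta)P(M_{t+1}<\theta M_t)$. □

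Square summability is the only restriction on the rate.

**Theorem 2** *Let $\lambda_n\ge0$ be nondecreasing, with $\sum_n(\lambda_n/n)^2<\infty$. There is a scale mixture of standard Gaussian laws such that monotone search with i.i.d. steps from this mixture has the following property. On every nondegenerate $f$, almost surely $\Lambda_n\ge\lambda_n$ for all large $n$.*

*Proof* Choose $1\le w_n\uparrow\infty$ so slowly that the integers $l_n=\lceil w_n(\lambda_n+n^{1/4})\rceil$ satisfy $S=\sum_n(l_n/n)^2<\infty$. For $k\ge1$, give the step size $e^{-k}$ the probability
$$p_k=\frac1S\sum_{j:\,l_j\ge k}\frac{l_j}{j^2}.$$
These numbers sum to one, and $p_k\ge l_n/(Sn)$ for $k\le l_n$.

Let $k_t=\max(0,\lfloor\ln(1/\varphi(X_t))\rfloor)$, which is nondecreasing in $t$. If $k_t=k$, then $|X_t-a|\le Ce^{-k}$. Moreover, $\{\varphi\le e^{-k-1}\}$ contains a ball around $a$ of radius $e^{-k}/C$. A Gaussian step of size $e^{-k-1}$ therefore increases $k_t$ with probability at least some $c>0$, depending only on $f$ and $x_0$.

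So, while $k_t<l_n$, each step increases $k_t$ with conditional probability at least $cl_n/(Sn)$. Comparison with a binomial variable and Chernoff's bound give
$$P\big(k_n<\min(1,c/(2S))\,l_n\big)\le\exp(-cl_n/(8S)).$$
The right side is summable because $l_n\ge n^{1/4}$. The Borel–Cantelli lemma, (2.1) and $w_n\to\infty$ finish the proof. □

For example, the error $\exp(-\sqrt n/(\ln n)^\beta)$ is attainable in this class exactly when $\beta>1/2$.

## 4 General inhomogeneous search

### 4.1 General case

We now drop (H4) and assume the following instead.

**(M)** There are a deterministic nondecreasing sequence of positive integers $N_t$, and $\mathcal F_0$-measurable positive variables $\rho_{t,i}$, such that $R_t\in\{\rho_{t,1},\dots,\rho_{t,N_t}\}$ for all $t$.

Conditions (H1)–(H3) and (M) cover the following methods, with any acceptance rule and hence with any cooling schedule.

- *Prescribed schedules.* Gaussian or Cauchy steps with a prescribed scale $\sigma_t$ have $N_t=1$. So do steps whose densities form any prescribed sequence of nonincreasing functions of a fixed norm, since the random radii can be drawn in advance.
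- *Finite memory.* If the step size is a function of $t$ and of a register with $N_t$ states, then (M) holds, however the register is updated.
- *Restricted covariance adaptation.* Let the step be $N(0,\Sigma_t)$, where $\Sigma_t$ depends on the history. Suppose that $\|\Sigma_t\|^{1/2}\in[\bar\sigma_t,w_t\bar\sigma_t]$, with $\bar\sigma_t$ prescribed and $w_t\ge1$ prescribed and nondecreasing. Round $\|\Sigma_t\|^{1/2}$ down to the form $R_t=2^i\bar\sigma_t$. Projection on a leading eigenvector shows that Proposition 1 applies with $\kappa=1$ and $K=2\sqrt d$. Here $N_t\le1+\log_2w_t$.
- *Several offspring.* If $Q_t$ is selected among $\lambda$ conditionally independent regular symmetric candidates with step size $R_t$, take $p=2^{-\lambda}$ and replace $K$ by $\lambda K$.

For use in Sect. 4.3, we allow here *exceptional* events $\mathcal E_t\in\mathcal F_t$ on which (H1)–(H3) are not required.

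Fix $n$, $\delta\in(0,1]$ and $b>0$, and put
$$U_t=\max_{s\le t}(\Lambda_s-\delta s).$$
Then $U_0=0$. As long as $M_t>0$,
$$0\le U_{t+1}-U_t\le g_t,\qquad\Lambda_t\le U_t+\delta t.\tag{4.1}$$
We say that step $t$ *crosses* the integer $k$ if $U_t\le k<U_{t+1}$. In other words, $\Lambda$ passes the moving barrier $s\mapsto k+\delta s$ for the first time.

**Lemma 2** *Assume (M), and assume (H1)–(H3) outside the events $\mathcal E_t$. There is an $\mathcal F_0$-measurable set $\mathcal B\subset\mathbb Z$ with*
$$|\mathcal B|\le\frac{nN_n}b\Big(\ln\frac1p\,\ln\frac1\delta+C\Big)\tag{4.2}$$
*and the following property. Let $\tau\le n$ be a stopping time, and let $k\notin\mathcal B$ be an $\mathcal F_\tau$-measurable integer. Given $\mathcal F_\tau$, with probability at least $e^{-b}$ no non-exceptional step $t\in[\tau,n)$ crosses $k$.*

*Proof* Fix $t$ and $k$, and let $r=M_0e^{-k-\delta t}$. If step $t$ crosses $k$, then
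$$D(Q_t)<re^{-\delta}<r\le D(X_t).$$
In particular, $D(X_t)-D(Q_t)\ge r\delta/2$. By (H1)–(H3), the probability given $\mathcal F_t$ of a non-exceptional crossing is at most $\pi(\ln(R_t/r))$, where
$$\pi(x)=\min\big\{1-p,\ Ke^{-\kappa x},\ K(2e^x/\delta)^\kappa\big\}.$$

Let $c(x)=-\ln(1-\pi(x))$, so that $c(x)\le\min\{\ln(1/p),\ \pi(x)/p\}$. A translate of $\mathbb Z$ has at most $\ln(1/\delta)+1$ points in $[\ln\delta,0]$. On each side of this interval the values of $\pi$ are dominated by a geometric series. Hence, for every real $x$,
$$\sum_{k\in\mathbb Z}c(x+k)\le\ln\frac1p\,\Big(\ln\frac1\delta+1\Big)+\frac{3K}{p(1-e^{-\kappa})}.\tag{4.3}$$

Define the $\mathcal F_0$-measurable quantities
$$c_t(k)=\sum_{i=1}^{N_t}c\Big(k+\delta t+\ln\frac{\rho_{t,i}}{M_0}\Big),\qquad\mathcal B=\Big\{k\in\mathbb Z:\sum_{t<n}c_t(k)>b\Big\}.$$
Summing (4.3) over $t$ and $i$ proves (4.2).

Whichever menu item is selected, the probability given $\mathcal F_t$ that step $t$ is not a non-exceptional crossing of $k$ is at least $e^{-c_t(k)}$. These bounds are $\mathcal F_0$-measurable, so they multiply under successive conditioning. Decomposing according to the values of $\tau$ and $k$ completes the proof. □

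Call the integers outside $\mathcal B$ *good*. Put $\tau_0=0$. Given $\tau_j\le n$, let $k_j$ be the least good integer with $k_j\ge U_{\tau_j}$, and let
$$\tau_{j+1}=\inf\{t\le n:\ U_t>k_j\},\qquad\inf\emptyset=\infty.$$
Let $J$ be the number of indices $j\ge0$ with $\tau_j\le n$.

### 4.2 The main result

Write
$$\omega_n=\frac{\ln n}{N_n},\qquad\Psi_n=\frac{n\ln\omega_n}{\omega_n}.$$

**Theorem 3** *Assume (H1)–(H3) and (M). There are $C$ and $n_0$, depending only on $p,K,\kappa$, such that for every $n\ge n_0$ with $N_n\le\ln n$,*
$$P(\Lambda_n>\Phi_n)\le n^{-3}\quad\text{and}\quad E\Lambda_n\le\Phi_n,\qquad\text{where}\quad\Phi_n=\frac n{\omega_n}\Big(\ln\frac1p\,\ln\omega_n+C\Big).$$
*In particular, if $N_n=o(\ln n)$, then almost surely*
$$\limsup_{n\to\infty}\frac{\Lambda_n}{\Psi_n}\le\ln\frac1p,\qquad\text{and hence}\qquad\Lambda_n=o(n).$$

*Proof* There are no exceptional steps. By Lemma 2, on $\{\tau_j\le n\}$ we have $P(\tau_{j+1}\le n\mid\mathcal F_{\tau_j})\le1-e^{-b}$. Therefore
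$$P(J>j)\le\exp(-je^{-b}).\tag{4.4}$$

Let $g^\ast=\max_{t<n}g_t$. The intervals $[U_{\tau_j},U_{\tau_{j+1}\wedge n}]$ with $j<J$ cover $[0,U_n]$. By the definition of $k_j$ and by (4.1), the good integers in the $j$-th interval lie in $[k_j,k_j+g^\ast]$. So $[0,U_n]$ contains at most $|\mathcal B|+J(1+g^\ast)$ integers. Using (4.1) again,
$$\Lambda_n\le\delta n+|\mathcal B|+J(1+g^\ast).\tag{4.5}$$

Choose
$$\delta=1/\omega_n,\qquad b=\ln n-5\ln\ln n.$$
We have $0\le\ln\omega_n\le\ln\ln n$ and $(\ln n)/b=1+O(\ln\ln n/\ln n)$. Hence (4.2) gives
$$\delta n+|\mathcal B|\le\frac n{\omega_n}\Big(\ln\frac1p\,\ln\omega_n+C\Big).$$

By (4.4), $J\le\lceil n/\ln^3n\rceil$ except with probability $\exp(-\ln^2n)$. By (2.2), $g^\ast\le(20/\kappa)\ln n$ except with probability $Cn^{-4}$. Outside these two events,
$$J(1+g^\ast)\le Cn/\ln^2n\le Cn/\omega_n.$$
With (4.5), this proves the probability bound.

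By (2.3), $E\Lambda_n^2\le Cn^2$. So the event $\{\Lambda_n>\Phi_n\}$ contributes at most $Cn\cdot n^{-3/2}$ to $E\Lambda_n$, and enlarging $C$ gives the bound on the mean. The last assertion follows from the Borel–Cantelli lemma, since $\omega_n\to\infty$. □

**Conclusion 1** *Let $A^\star$ be finite and $x_0\notin A^\star$. Suppose that $f(x)\ge c\min(1,\operatorname{dist}(x,A^\star))^\alpha$ for some $c,\alpha>0$. Consider a method with regular symmetric steps which satisfies (M) with $N_n=o(\ln n)$. Then, for every acceptance rule and every $\theta\in(0,1)$,*
$$\frac1n\sum_{t<n}P(\hat f_{t+1}<\theta\hat f_t)=O\Big(\frac{\ln\omega_n}{\omega_n}\Big).$$
*Thus the method is essentially lazy. Moreover, $\hat f_n^{1/n}\to1$ almost surely.*

*Proof* Let $\Lambda_n^a$ correspond to $D(x)=|x-a|$. The growth condition gives
$$0\le\ln(\hat f_0/\hat f_n)\le\alpha\sum_{a\in A^\star}\Lambda_n^a+O(1).$$
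The number of $t<n$ with $\hat f_{t+1}<\theta\hat f_t$ is at most $\ln(\hat f_0/\hat f_n)/\ln(1/\theta)$. Now apply Theorem 3 to each $a\in A^\star$. □

On such functions, exponential convergence is thus impossible for a Gaussian method whose step size stays within a factor $t^{o(1)}$ of a prescribed schedule.

### 4.3 Combination with compact families

Many methods alternate local steps with global steps that are not symmetric. The next theorem allows the latter to come from any family satisfying $(\star\star)$.

**Theorem 4** *Suppose that $c_1D^\alpha\le f\le c_2D^\alpha$ on $A$, with $c_1,c_2,\alpha>0$, and that the method is globally convergent. Assume (M) with bounded $N_t$, and assume (H1)–(H3) outside events $\mathcal E_t\in\mathcal F_t$. On $\mathcal E_t$, let the conditional law of $Q_t$ given $\mathcal F_t$ be $P(X_t,\cdot)$ for some $P$ in a family satisfying $(\star\star)$. Then the method is essentially lazy.*

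The hypotheses of [8, Theorem 5] fall under the case $\mathcal E_t=\Omega$ and $D=f$.

*Proof* Suppose that $M_{t+1}<M_t$ and $f(X_t)<c_1\varepsilon/c_2$. Then both $X_t$ and $Q_t$ lie in $A_\varepsilon$. Global convergence and $(\star\star)$ therefore give $P(\mathcal E_t\cap\{M_{t+1}<M_t\})\to0$. So the expected number $v_n$ of exceptional steps $t<n$ which decrease $M_t$ is $o(n)$.

An exceptional step may reach $M_t=0$. From then on we regard all increments as zero, and we put $k_j=\infty$ if $U_{\tau_j}=\infty$.

By Lemma 2, on $\{\tau_j\le n\}$ the following event has conditional probability at least $e^{-b}$: either $\tau_{j+1}=\infty$, or $k_j$ is crossed by an exceptional step. The first alternative occurs for only one $j<J$. The crossing steps are distinct, and each decreases $M_t$. Summing over $j$ gives
$$e^{-b}EJ\le1+v_n.$$

If $\tau_j\le t<\tau_{j+1}$, $t\le n$ and $\lceil U_t\rceil\notin\mathcal B$, then $\lceil U_t\rceil=k_j$. Hence $\lceil U_t\rceil$ takes at most $|\mathcal B|+J$ values for $t\le n$, and
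$$\sum_{t<n}\min(U_{t+1}-U_t,1)\le2(|\mathcal B|+J).$$
By (4.1), the differences $g_t-(U_{t+1}-U_t)$ are nonnegative. Over the steps with $M_{t+1}>0$ they sum to at most $\delta n$. Thus
$$E\sum_{t<n}\min(g_t,1)\le\delta n+\frac{2nN_n}b\Big(\ln\frac1p\,\ln\frac1\delta+C\Big)+2e^b(1+v_n).$$
Divide by $n$ and let $n\to\infty$, then $b\to\infty$, and then $\delta\to0$. It follows that the left side is $o(n)$.

Finally, $c_1M_t^\alpha\le\hat f_t\le c_2M_t^\alpha$. Choose an integer $q$ with $\theta^q\le c_1e^{-\alpha}/c_2$. Over a time interval containing $q$ steps with $\hat f_{t+1}<\theta\hat f_t$, the value $M_t$ decreases by a factor of at least $e$. The number of such steps before time $n$ is therefore at most $q\big(1+\sum_{t<n}\min(g_t,1)\big)$, which has mean $o(n)$. □

## 5 Self-adaptation

### 5.1 A moving menu

In this section the methods are monotone and $Q_t=X_t+R_tG_t$, where the $G_t$ are i.i.d. standard Gaussian vectors. For positive integers $m$ and $N$, with $m$ large, put
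$$H=\ln m,\qquad\Gamma=m/H^3>1.$$
The *$(m,N)$-sweep* uses at time $t$ the menu
$$\{e^{-t/m}\,\Gamma^i:\ 0\le i<N\}.$$
It selects the largest item not exceeding $\varphi(X_t)/H$, or the smallest item if there is none. For $N>1$ this rule uses the normalization $\min f=0$. For $N=1$ it is a prescribed schedule.

**Lemma 3** *Let $f$ be nondegenerate and $0<\beta<\ln2$. There are $\varepsilon_0\in(0,1]$ and $m_0$ such that, for all $m\ge m_0$ and $N,n\ge1$, the $(m,N)$-sweep started with $\varphi(X_0)\le\varepsilon_0$ satisfies*
$$P\big(\varphi(X_n)>m^Ne^{-n/m}\big)\le(2n+1)\,\Gamma^{-\beta mN}.$$

*Proof* Choose $\varepsilon_0$ so small that, whenever $\varphi(x)\le\varepsilon_0$ and $|y|\le\varepsilon_0$,
$$|\nabla f(x)|\ge c\,\varphi(x),\qquad f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+C|y|^2,$$
with constants $c,C>0$ depending on $f$. Consider such a point $x$ and a step size $\sigma$ with
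$$H\le\varphi(x)/\sigma\le m/H^2.\tag{5.1}$$
The event
$$\langle\nabla f(x),G_t\rangle\le-H^{-1/4}|\nabla f(x)|,\qquad|G_t|\le H^{1/4}$$
has probability $1/2-o(1)$ as $m\to\infty$, uniformly in $x$. On this event, for large $m$,
$$f(x+\sigma G_t)\le f(x)-\varphi(x)\,\sigma\,\big(cH^{-1/4}-CH^{-1/2}\big)\le f(x)\Big(1-\frac{cH^{7/4}}{2m}\Big)\le f(x)\,e^{-2H/m}.$$
So $\ln\varphi$ decreases by at least $H/m$.

Put
$$u_t=\ln(\varphi(X_t)/H)+t/m,\qquad Z_t=e^{\beta mu_t}.$$
Then $u_0\le0$, and $u_{t+1}\le u_t+1/m$ always. If $u_t<0$, then $Z_{t+1}\le e^\beta\le2$. If $0\le u_t\le N\ln\Gamma$, then the selected step size satisfies (5.1). In that case, for large $m$,
$$E[Z_{t+1}\mid\mathcal F_t]\le Z_t\,e^\beta\big(\tfrac12+o(1)+e^{-\beta H}\big)\le Z_t,$$
because $e^\beta<2$.

Let $T$ be the first time at which $u_t>N\ln\Gamma$. The two cases give $EZ_{n\wedge T}\le1+2n$. By Markov's inequality, $P(T\le n)\le(2n+1)\Gamma^{-\beta mN}$. On $\{T>n\}$ we have $\varphi(X_n)\le H\Gamma^Ne^{-n/m}\le m^Ne^{-n/m}$. □

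### 5.2 Sharpness of the main result

**Theorem 5** *Let $N_t$ be a nondecreasing sequence of positive integers.*

*(1) Suppose that $N_n=o(\ln n)$. There is a monotone Gaussian Markov method satisfying (M) such that, on every nondegenerate $f$, almost surely $X_t\to a$ and*
$$\limsup_{n\to\infty}\Lambda_n/\Psi_n=\ln2.$$

*(2) Suppose that $\limsup_nN_n/\ln n>0$, and let $f$ be nondegenerate. There is a monotone Gaussian Markov method satisfying (M) which is not essentially lazy, and for which almost surely $X_t\to a$ and $\limsup_n\Lambda_n/n>0$. If $\liminf_nN_n/\ln n>0$, it can be chosen so that $\liminf_n\Lambda_n/n>0$ almost surely.*

*Proof* Both methods run sweeps on disjoint time intervals, restarting the clock of the sweep each time. At the remaining times, of which there are infinitely many, they use $R_t=1$. The trajectory stays in a bounded set. So, for each $\varepsilon>0$, a step of size one proposes a point of $A_\varepsilon$ with probability bounded below. Hence $X_t\to a$ almost surely, and all sufficiently late sweeps start with $\varphi\le\varepsilon_0$.

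(1) Let $i\ge2$ be an integer. There are arbitrarily large $s$ with $N_s\ge(1-1/i)N_{is}$. Indeed, otherwise $N_{i^ks}$ would grow exponentially in $k$, whereas it is $O(k)$.

Take a sequence $(i_j)$ in which every integer $i\ge2$ occurs infinitely often. Choose $s_j$ and $n_j=i_js_j$ inductively so that
$$s_j>n_{j-1},\qquad N_{s_j}\ge(1-1/i_j)N_{n_j}.$$
On $[s_j,n_j)$ run the $(m,N)$-sweep with
$$\eta=\frac1{i_j},\quad\beta=(1-\eta)\ln2,\quad N=N_{s_j},\quad\omega=\frac{\ln n_j}N,\quad m=\Big\lceil\frac{(1+2\eta)\,\omega}{\beta\ln\omega}\Big\rceil.\tag{5.2}$$
Here $s_j$ is also taken so large that $\omega>e$ and $\Gamma>1$.

Fix $i$, and let $j\to\infty$ through the indices with $i_j=i$. Then $\omega\to\infty$, $m\to\infty$ and $\ln\Gamma\sim\ln\omega$. So $\beta mN\ln\Gamma\ge(1+\eta)\ln n_j$ for large $j$, and the bound in Lemma 3 is at most $3n_j^{-\eta}$. This is summable, since $n_j>2n_{j-1}$. By the Borel–Cantelli lemma and (2.1), almost surely for all large such $j$,
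$$\Lambda_{n_j}\ge(1-\eta)\,n_j/m-N\ln m-O(1).$$
We have $N\ln m=O(\ln n_j)=o(\Psi_{n_j})$ and $\omega_{n_j}\le\omega\le\omega_{n_j}/(1-\eta)$. Consequently,
$$\limsup_n\frac{\Lambda_n}{\Psi_n}\ge\frac{(1-\eta)^3}{1+2\eta}\,\ln2.$$
Let $i\to\infty$. The reverse inequality is Theorem 3 with $p=1/2$.

(2) Choose $c>0$ and integers $n_j\ge2$ with $n_{j+1}\ge3n_j$ and $N_{n_j}\ge c\ln n_j$. Take $\beta=1/2$, and fix $m\ge m_0$ with $cm\ln\Gamma\ge4$. On $[n_j,2n_j)$ run the $(m,\lceil c\ln n_j\rceil)$-sweep. The bound in Lemma 3 is at most $3/n_j$, which is summable. So almost surely, for all large $j$,
$$\Lambda_{2n_j}\ge n_j/m-O(\ln n_j).\tag{5.3}$$
This gives $\limsup_n\Lambda_n/n>0$. If $\liminf_nN_n/\ln n>0$, we can take $n_{j+1}=3n_j$. Since $\Lambda_n$ is nondecreasing, we then get $\liminf_n\Lambda_n/n>0$.

It remains to exclude essential laziness. Let $\xi_t=\ln(\hat f_t/\hat f_{t+1})$. By (2.1), $\xi_t\le2g_t+O(1)$, so $E\xi_t^2$ is bounded by (2.3). Hence
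$$E\xi_t\le\ln(1/\theta)+C\,P(\hat f_{t+1}<\theta\hat f_t)^{1/2}.$$
If the method were essentially lazy, then averaging over $t$, applying Jensen's inequality and letting $\theta\uparrow1$ would give $\sum_{t<n}E\xi_t=o(n)$. By (2.1) this means $E\Lambda_n=o(n)$, which contradicts (5.3) and Fatou's lemma. □

The case $N_t=1$ answers, to first order on nondegenerate functions, the question from [8] about the best prescribed step sizes.

**Conclusion 2** *Let $f$ be nondegenerate. Fix $x_0\neq a$, $K$, $\kappa$ and $\zeta\in(0,1)$, and put*
$$L=\ln\frac1\varepsilon,\qquad T(\varepsilon)=\frac{L\ln L}{\ln2\cdot\ln\ln L}.$$
*As $\varepsilon\to0$, the probability of coming within distance $\varepsilon$ of $a$ in $(1-\zeta)T(\varepsilon)$ steps tends to zero, uniformly over all methods with regular symmetric steps and $N_t=1$. There is a prescribed Gaussian schedule, depending on $\varepsilon$, with which monotone search does so in $(1+\zeta)T(\varepsilon)$ steps with probability tending to one.*

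*Proof* For $N_t=1$ we have $\Psi_n=n\ln\ln n/\ln n$. So $\Psi_n\ln2\sim(1\pm\zeta)L$ when $n=\lfloor(1\pm\zeta)T(\varepsilon)\rfloor$. The first assertion now follows from Theorem 3.

For the second, take $n=\lfloor(1+\zeta)T(\varepsilon)\rfloor$ and use step size one for the first $\lceil\sqrt n\rceil$ steps. After them, $\varphi\le\varepsilon_0$ with probability tending to one. Then run the $(m,1)$-sweep with $\beta$ and $m$ as in (5.2), where $\omega=\ln n$ and $\eta>0$ is fixed. By Lemma 3 and (2.1), with probability tending to one,
$$\Lambda_n\ge\Big(\frac{(1+\zeta)(1-\eta)}{1+2\eta}-o(1)\Big)L.$$
For small $\eta$ the right side eventually exceeds $L+\ln M_0$. □
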